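# ON THE SIZE OF SEMIDEFINITE REFORMULATIONS OF THE DUAL MULTICOMMODITY FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** The dual of the convex cost multicommodity flow problem with $m$ arcs and $k$ commodities has only $m$ variables, but its objective is nonsmooth. Node potentials remove the nonsmoothness at the price of about $mk$ linear inequalities. We ask whether a semidefinite constraint, chosen independently of the arc costs, can do the same with a matrix of much smaller order. For the complete network on $n$ nodes with any positive trip table, order $\Omega(n^3/\log^3 n)$ is shown to be necessary. For every arc density and every $k\le n$, order $km^{1-o(1)}$ is necessary in the worst case. If the constraint must also serve all trip tables, the latter bound persists when an error factor $m^{o(1)}$ is allowed. On the other hand, for $2\le\rho\le 2\sqrt{k}$, an error factor $\rho$ can be achieved with order $O(kn+mk/\rho)$.

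## 1. Introduction

Convex cost multicommodity flow problems arise in traffic assignment and in the routing of messages, and their size is governed by the product of the number $m$ of arcs and the number $k$ of commodities. Fukushima [6] avoids this product by passing to a dual problem with one variable for each arc. The commodities then appear only through a weighted sum of shortest chain lengths, which is not differentiable. Differentiability can be restored by node potentials, but this brings back $mk$ inequalities. It is natural to ask whether one really has to choose between a nonsmooth objective and a constraint system of this size.

We study the question for semidefinite constraints, which include linear and convex quadratic ones. Auxiliary variables and linear equations are free, and only the order of the constraint matrix is counted. This is a generous measure, since a matrix of order $\sqrt{mk}$ already has $mk$ entries. We do require that the constraints be independent of the arc costs.

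We prove that little can be saved. On the complete network with $n$ nodes, every positive trip table requires order $\Omega(n^3/\log^3 n)$, whereas potentials give $n^3$. For $k\le n\le m\le n^2$, there are networks with unit demands which require order $km^{1-o(1)}$. The bound improves to $\Omega(mk/\log^3m)$ if $k\le m^{1-\delta}$ for a fixed $\delta>0$. When the constraints are also independent of the trip table, the bound $km^{1-o(1)}$ holds even if distances may be underestimated by a factor $m^{o(1)}$. Some limit on this factor is needed, because for $2\le\rho\le2\sqrt k$ we construct an approximation with factor $\rho$ and order $O(kn+mk/\rho)$.

The description of multicommodity flows in the space of arcs goes back to work such as [12], and it is compared with the formulation by origins in [3]. Lower bounds on formulations rest on the factorization theorem of Yannakakis [14] and its semidefinite version [5,7]. Most such bounds concern hard combinatorial problems; see [5,9] and the recent preprint [15]. For a polynomially solvable problem, it is the exponent that matters. The closest result of that kind which we have found in the literature is the near-cubic bound of Pelleriti [13] for linear formulations of the spanning tree polytope.

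Our method comes from Lee, Raghavendra and Steurer [9], whose work builds on [4]. As they do, we replace one factor of a semidefinite factorization by the square of a low degree polynomial in a test matrix, and then restrict to a few random coordinates. Their theorem loses more than half of the exponent, which is too much for the present purpose. We normalize the factors differently and lose only logarithms. Two further ingredients are borrowed. The layered networks are of the type used by Lincoln, Vassilevska Williams and Williams [10] for conditional bounds on running time. The arc lengths come from Kopparty's version [8] of Alon's pseudorandom triangle-free graphs [1].

Section 2 defines the reformulations under study. Section 3 gives a general bound on semidefinite factorizations, and Section 4 constructs the test function needed to apply it. The main results are proved in Section 5. Section 6 contains the approximate construction and two further consequences.

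## 2. The Dual Problem and Its Semidefinite Models

Let a directed network have $n$ nodes, a set $A$ of $m$ arcs, and a set $K$ of $k$ commodities. Commodity $\kappa$ has a demand $D_\kappa\ge0$ and an origin-destination (O-D) pair joined by at least one chain, that is, a directed path. The vector $D$ is the trip table. For arc lengths $u\ge0$, let $d_\kappa(u)$ be the length of a shortest chain for $\kappa$. The dual problem of [6] may be written as

$$\max_{u\ge0}\ -\sum_{a\in A}f_a^*(u_a)+h_D(u),\qquad h_D(u)=\sum_{\kappa\in K}D_\kappa d_\kappa(u). \tag{1}$$

Under the assumptions of [6], the conjugates $f_a^*$ of the arc costs are continuously differentiable. Hence (1) acquires a smooth objective once we have constraints describing either of the cones

$$\mathcal C_D=\{(u,\eta)\mid u\ge0,\ \eta\le h_D(u)\},$$

$$\mathcal C=\{(u,v)\mid u\ge0,\ v_\kappa\le d_\kappa(u)\ \ \forall\kappa\in K\}.$$

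The first cone serves one trip table, and the second serves all of them.

A *semidefinite system of order* $t\ge1$ consists of any number of linear equations in a vector $y$ and one condition $R(y)\succeq0$, where $R$ is an affine map into the real symmetric $t\times t$ matrices. Several conditions may be combined as diagonal blocks. In particular, a linear inequality contributes one to the order.

For $\rho\ge1$, a *$\rho$-model* of $\mathcal C$ is a semidefinite system in $(u,v)$ and auxiliary variables, whose projection $\Pi$ on $(u,v)$ satisfies

$$\{(u,v/\rho)\mid (u,v)\in\mathcal C\}\subseteq\Pi\subseteq\mathcal C. \tag{2}$$

A $\rho$-model of $\mathcal C_D$ is defined in the same way, with $\eta$ in place of $v$. A 1-model is called *exact*.

The usual exact model has a potential $\pi$ for each origin, subject to $\pi_j-\pi_i\le u_a$ for every arc $a=(i,j)$. Its order is $O(mk)$. For $\mathcal C_D$ on the complete network, its order is at most $n^3$.

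A *factorization of order $r$* of a finite matrix $M$ is a representation

$$M(z,X)=\operatorname{tr}(P_zQ_X)$$

by positive semidefinite $r\times r$ matrices $P_z$ and $Q_X$. We need one direction of the factorization theorem [5,7], and recall its proof.

**Proposition 1.** Let $\Pi$ be a projection of a semidefinite system of order $t$. Let $\phi_z$ be finitely many affine functions which are nonnegative on $\Pi$, and let $\zeta_X$ be finitely many points of $\Pi$. Then the matrix $\phi_z(\zeta_X)$ has a factorization of order $t+1$.

Proof: Choose $y_0$ in the relative interior of the solution set. The kernel of $R(y_0)$ lies in the kernel of $R(y)$ for every $y$ in the affine hull of that set. If we restrict $y$ to the affine hull and $R(y)$ to the range of $R(y_0)$, the system becomes strictly feasible. The conic duality theorem [2] therefore gives $P'_z\succeq0$ and $c_z\ge0$ such that $\phi_z=\operatorname{tr}(P'_zR(y))+c_z$ on the solution set. Take $P_z=\operatorname{diag}(P'_z,c_z)$ and $Q_X=\operatorname{diag}(R(y_X),1)$, where $y_X$ is a solution projecting to $\zeta_X$. □

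Below, $\mathbb E$ denotes expectation and $\log$ has base two.

## 3. A Lower Bound on Factorizations

Let $V$ and $\Gamma$ be finite sets, and let $X$ be uniformly distributed on $\Gamma^V$. Let $Z$ be independent of $X$ and uniformly distributed on a finite set $\Omega$. Suppose that each $z\in\Omega$ comes with a family $\mathcal T_z$ of $\tau$-element subsets of $V$, where $\tau\ge1$. We call a real function of $X$ *simple for $z$* if it is a sum of functions, each depending only on a set of coordinates which contains no member of $\mathcal T_z$.

**Proposition 2.** Let $M:\Omega\times\Gamma^V\to[0,1]$, and let $\nu\ge1$, $L\ge1$ and $0<\theta\le1$. Suppose that for each $z$ there is a function $\Delta_z:\Gamma^V\to[-1,1]$, depending on at most $L$ coordinates, and that the following hold.

(a) Each $\tau$-element set belongs to $\mathcal T_Z$ with probability at most $1/\nu$.

(b) $\mathbb E_X[\Delta_z\psi^2]\ge0$ whenever $\psi$ is simple for $z$.

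(c) $\mathbb E_X[\Delta_z(X)M(z,X)]\le-\theta$ for every $z$.

Then the order $r$ of any factorization of $M$ satisfies

$$r\ \ge\ \frac{\theta^{\tau+2}\,\nu}{1152\,\bigl(6L\ln(64\nu/\theta^2)\bigr)^{\tau}}. \tag{3}$$

Proof: We may assume $r\le\nu$, since otherwise (3) is clear. Restrict the factors to the range of $\bar P=\mathbb EP_Z$. This preserves $M$ and does not increase $r$. Then replace $P_z$ by $\bar P^{-1/2}P_z\bar P^{-1/2}$ and $Q_X$ by $\bar P^{1/2}Q_X\bar P^{1/2}$. We obtain

$$\mathbb EP_Z=I,\qquad \operatorname{tr}Q_X=\mathbb E_ZM(Z,X)\le1.$$

Since $\mathbb E\operatorname{tr}P_Z=r$, at least half of the matrices $P_z$ have trace at most $2r$. Replace all the others by zero. From now on,

$$\mathbb EP_Z\preceq I,\qquad P_z\preceq2rI\quad\forall z. \tag{4}$$

Define the symmetric matrix

$$F(X)=\mathbb E_Z[\Delta_Z(X)P_Z].$$

Its eigenvalues lie in $[-1,1]$ by (4). Condition (c), applied to the rows which were kept, gives $\mathbb E\operatorname{tr}(F(X)Q_X)\le-\theta/2$. Let $p$ be the probability that $F(X)$ has an eigenvalue at most $-\theta/4$. As $Q_X\succeq0$ and $\operatorname{tr}Q_X\le1$, the same expectation is at least $-p-\theta/4$. Thus $p\ge\theta/4$.

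We next amplify these negative eigenvalues. Put

$$j=\left\lceil\frac5\theta\ln\frac{64\nu}{\theta^2}\right\rceil,\qquad G(X)=(I-F(X))^j.$$

Write $|\cdot|$ for the Frobenius norm, and $\|H\|^2=\mathbb E_X|H(X)|^2$ for a matrix function $H$. Note that $\|G\|>0$, because $p>0$.

An eigenvalue $\lambda$ of $F$ contributes $(\lambda+\theta/8)(1-\lambda)^{2j}$ to $\operatorname{tr}(GFG)+(\theta/8)|G|^2$. This contribution never exceeds $2(1+\theta/8)^{2j}$. If $\lambda\le-\theta/4$, it is at most $-(\theta/8)(1+\theta/4)^{2j}$. Therefore

$$\mathbb E\operatorname{tr}(GFG)+\frac\theta8\|G\|^2\le2r\Bigl(1+\frac\theta8\Bigr)^{2j}-\frac{\theta^2}{32}\Bigl(1+\frac\theta4\Bigr)^{2j}\le0. \tag{5}$$

The last step uses $(1+\theta/4)/(1+\theta/8)\ge e^{\theta/10}$ and the choice of $j$.

We now bound $\mathbb E\operatorname{tr}(GFG)$ from below. Let $G=\sum_{S\subseteq V}G_S$ be the entrywise Efron-Stein decomposition [11, Sec. 8.3]. Its terms are mutually orthogonal, and $G_S$ depends only on the coordinates in $S$. Each entry of $G$ is a sum of functions of at most $jL$ coordinates, so $G_S=0$ when $S$ has more than $jL$ elements.

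Let $H_z$ be the sum of those $G_S$ for which $S$ contains a member of $\mathcal T_z$. By (a) and orthogonality,

$$\mathbb E_Z\|H_Z\|^2\le\frac{(jL)^\tau}{\nu}\|G\|^2.$$

Set $\gamma=(2r(jL)^\tau/\nu)^{1/2}$. It follows from (4) that

$$\mathbb E_Z\|P_Z^{1/2}G\|^2\le\|G\|^2,\qquad \mathbb E_Z\|P_Z^{1/2}H_Z\|^2\le\gamma^2\|G\|^2. \tag{6}$$

Every entry of $P_z^{1/2}(G-H_z)$ is simple for $z$. Hence (b) gives $\mathbb E_X[\Delta_z|P_z^{1/2}(G-H_z)|^2]\ge0$. Moreover, $|P_z^{1/2}G|^2$ and $|P_z^{1/2}(G-H_z)|^2$ differ pointwise by at most

$$2|P_z^{1/2}G|\,|P_z^{1/2}H_z|+|P_z^{1/2}H_z|^2.$$

Using $|\Delta_z|\le1$, (6) and the Cauchy-Schwarz inequality, we get

$$\mathbb E\operatorname{tr}(GFG)=\mathbb E_Z\mathbb E_X\bigl[\Delta_Z|P_Z^{1/2}G|^2\bigr]\ge-(2\gamma+\gamma^2)\|G\|^2. \tag{7}$$

By (5) and (7), $2\gamma+\gamma^2\ge\theta/8$, and so $\gamma\ge\theta/24$. This means $r\ge\theta^2\nu/(1152(jL)^\tau)$. Since $j\le(6/\theta)\ln(64\nu/\theta^2)$, inequality (3) follows. □

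The bound is nearly linear in $\nu$ because $r$ enters (4) only to the first power.

## 4. A Signed Density on Triangles

To apply Proposition 2, we shall use three conditions which cannot hold together, although a signed density makes each of them appear almost certain.

Let $q\ge8$ be a power of two, and let $\Gamma=\mathbb F_q^3$. Choose disjoint sets $T_1,T_2,T_3\subset\mathbb F_q$ of size $\lfloor q/3\rfloor$, and put

$$\Lambda_i=\{\,y(1,x,x^2)\mid x\in T_i,\ y\in\mathbb F_q\setminus\{0\}\,\}.$$

For $Y=(Y_1,Y_2,Y_3)\in\Gamma^3$, write $\xi_i=Y_{i+1}-Y_i$, with indices taken modulo 3. Let $c(Y)$ be the number of indices $i$ for which $\xi_i\notin\Lambda_i$. Three vectors $(1,x,x^2)$ with distinct $x$ are linearly independent, whereas $\xi_1+\xi_2+\xi_3=0$. Consequently,

$$c(Y)\ge1\qquad\forall Y\in\Gamma^3. \tag{8}$$

In this section $Y$ is uniformly distributed on $\Gamma^3$.

**Proposition 3.** There is an absolute constant $q_0$ such that, for $q\ge q_0$, some function $\Delta:\Gamma^3\to[-q^3,q^3]$ has the following properties.

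(i) $\mathbb E\Delta=1$ and $\mathbb E[\Delta c]\le6q^{-1/6}$.

(ii) $\mathbb E[\Delta\psi^2]\ge0$ for every real function of the form $\psi=\psi_1(Y_1,Y_2)+\psi_2(Y_2,Y_3)+\psi_3(Y_3,Y_1)$.

Proof: Convolutions, Fourier coefficients and $L^2$ norms are taken with respect to uniform probability measures. All implied constants are absolute, and $q$ is assumed to be large.

Let $\varphi_i$ be the indicator of $\Lambda_i$, scaled to have mean one. Then $\varphi_i\le8q$. A nontrivial character of $\Gamma$ is constant on the line spanned by $(1,x,x^2)$ for at most two values of $x$, since a nonzero polynomial of degree at most two has at most two roots. On every other such line, its average over the nonzero points is $-1/(q-1)$. Hence the nontrivial Fourier coefficients of $\varphi_i$ have modulus at most $8/q$. By Parseval's identity,

$$\|\varphi_{i+1}*\varphi_{i+2}-1\|_2^2\le(8/q)^2\cdot8q=512/q.$$

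Put $\sigma=q^{-1/6}$ and

$$B_i=\{\xi\in\Gamma\mid(\varphi_{i+1}*\varphi_{i+2})(-\xi)<1-\sigma/4\}.$$

By Chebyshev's inequality, $B_i$ has density $\mu_i=O(q^{-2/3})$ in $\Gamma$. Define

$$\beta_i=\sigma+2\cdot1_{B_i}+(1-\sigma-2\mu_i)\varphi_i,\qquad e_i=\beta_i-1.$$

Then $\beta_i$ has mean one and $\sigma\le\beta_i\le9q$. All Fourier coefficients of the functions $e_i$ are bounded in modulus by some $\lambda=O(q^{-2/3})$. Evaluating $\beta_i$ and $e_i$ at $\xi_i$, we set

$$\Delta=1+e_1+e_2+e_3+e_1e_2+e_2e_3+e_3e_1.$$

Clearly $|\Delta|=O(q^2)$, so $|\Delta|\le q^3$. The computations below remain valid when the indices are shifted cyclically.

Averaging over $Y_3$ gives

$$\mathbb E[\Delta\mid Y_1,Y_2]=\beta_1+\omega_1,\qquad\omega_1=(\beta_2*\beta_3)(-\xi_1)-1. \tag{9}$$

Here $\omega_1\ge-1$ and $\mathbb E\omega_1=0$. In particular, $\mathbb E\Delta=1$. As $\Lambda_1$ has density at most $1/q$,

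$$\mathbb E[\Delta\,1_{\xi_1\notin\Lambda_1}]\le\sigma+2\mu_1-\mathbb E[\omega_11_{\xi_1\in\Lambda_1}]\le\sigma+2\mu_1+1/q\le2\sigma.$$

Summing over the three indices proves (i).

For (ii), we first show that

$$\omega_1\ge-\beta_1/2. \tag{10}$$

If $\xi_1\in B_1$, this follows from $\beta_1\ge2$. Otherwise, dropping the indicator terms from $\beta_2$ and $\beta_3$ gives

$$(\beta_2*\beta_3)(-\xi_1)\ge(1-2\mu_2)(1-2\mu_3)-\sigma/4\ge1-\sigma/2,$$

and (10) follows from $\beta_1\ge\sigma$.

Among all representations $\psi=\psi_1+\psi_2+\psi_3$ of the stated form, choose one which minimizes $N_1^2+N_2^2+N_3^2$, where $N_i=(\mathbb E[\beta_i\psi_i^2])^{1/2}$. The minimum exists because $\beta_i>0$. By (9) and (10),

$$\mathbb E[\Delta\psi_1^2]\ge N_1^2/2. \tag{11}$$

Any function of $Y_2$ may be added to $\psi_1$ and subtracted from $\psi_2$. Minimality therefore implies $\mathbb E[\beta_1\psi_1\mid Y_2]=\mathbb E[\beta_2\psi_2\mid Y_2]$. Since $Y_1$ and $Y_3$ are independent given $Y_2$, we obtain

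$$\mathbb E[\beta_1\beta_2\psi_1\psi_2]\ge0. \tag{12}$$

Convolution with $e_3$ has operator norm at most $\lambda$. Fixing $Y_2$ and then applying the Cauchy-Schwarz inequality, we see that

$$|\mathbb E[e_3\,\chi(Y_1,Y_2)\,\chi'(Y_2,Y_3)]|\le\lambda\|\chi\|_2\|\chi'\|_2$$

for all $\chi$ and $\chi'$. We also have $\|\beta_i\psi_i\|_2\le3\sqrt q\,N_i$ and $\|\psi_i\|_2\le\sigma^{-1/2}N_i$. The identity $\Delta=\beta_1\beta_2+e_3(\beta_1+\beta_2-1)$ and (12) now yield

$$\mathbb E[\Delta\psi_1\psi_2]\ge-\lambda\bigl(6\sqrt{q/\sigma}+1/\sigma\bigr)N_1N_2\ge-N_1N_2/4, \tag{13}$$

because the coefficient is $O(q^{-1/12})$. From (11), (13) and their cyclic shifts,

$$\mathbb E[\Delta\psi^2]\ge\tfrac12\bigl(N_1^2+N_2^2+N_3^2-N_1N_2-N_2N_3-N_3N_1\bigr)\ge0.\qquad\square$$

## 5. Networks Which Require Large Models

We begin with the complete network, in which every ordered pair of distinct nodes is both an arc and an O-D pair.

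**Proposition 4.** There is an absolute constant $c_0>0$ with the following property. On the complete network with $n\ge3$ nodes, if all demands are positive, then every exact model of $\mathcal C_D$ has order at least $c_0n^3/\log^3n$.

Proof: Fix a power of two $q\ge q_0$ with $6q^{-1/6}\le1/2$. Take disjoint sets $V_1,V_2,V_3$ of $\lfloor n/3\rfloor$ nodes, and let $V$ be their union. For $X\in\Gamma^V$ and $(i,j,l)\in V_1\times V_2\times V_3$, define

$$u^X_{ij}=2+1_{X_j-X_i\notin\Lambda_1},\qquad u^X_{jl}=2+1_{X_l-X_j\notin\Lambda_2},\qquad u^X_{il}=5-1_{X_i-X_l\notin\Lambda_3}.$$

Give every other arc length 3. Then

$$u^X_{ij}+u^X_{jl}-u^X_{il}=c(X_i,X_j,X_l)-1\ge0. \tag{14}$$

Apart from these chains $i\to j\to l$, every chain with two or more arcs has length at least 5. Hence each arc is a shortest chain between its ends.

For $z=(i,j,l)$, let $x^z$ be the vector of total arc flows when commodity $(i,l)$ travels through $j$ and all other commodities use their direct arcs. The function $(u^Tx^z-\eta)/(2D_{il})$ is nonnegative on $\mathcal C_D$. By (14), its value at $(u^X,h_D(u^X))$ is

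$$M(z,X)=(c(X_i,X_j,X_l)-1)/2\in[0,1].$$

By Proposition 1, an exact model of order $t$ gives a factorization of $M$ of order $t+1\le2t$.

Take $\mathcal T_z=\{\{i,j,l\}\}$ and $\Delta_z=q^{-3}\Delta(X_i,X_j,X_l)$. Once the other coordinates are fixed, a function simple for $z$ has the form in Proposition 3(ii). Thus Proposition 2 applies with $L=\tau=3$, $\nu=\lfloor n/3\rfloor^3$ and $\theta=1/(4q^3)$, and gives the assertion. □

For general densities, we replace the triangle by a longer cycle of layers. Let $g,w,k$ be integers with $1\le g\le w$ and $1\le k\le2^w$, and put

$$L=6\lceil w/g\rceil,\qquad V=\{0,\ldots,L-1\}\times\{0,1\}^w.$$

An element $(l,b)$ of $V$ is called a *site* of layer $l$. Select $k$ sites of layer 0. The network $\mathcal N(w,g,k)$ is defined as follows.

- Every site of the layers $1,\ldots,L-1$ is a node.
- Each selected site gives an O-D pair, with origin $s$ in layer 0 and destination $s'$ in a new layer $L$. Both nodes carry the bit string of that site.
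- A node of layer $l$ has an arc to a node of layer $l+1$ if the last $w-g$ bits of the former equal the first $w-g$ bits of the latter.
- Each O-D pair has a *bypass* arc $(s,s')$.

This network is acyclic. It has at most $2L\,2^w$ nodes and at most $2L\,2^{w+g}$ arcs.

A cyclic binary word $z$ of length $Lg$ determines one site in each layer $l$, namely the string in positions $lg+1,\ldots,lg+w$. Let $\Omega$ be the set of words whose site in layer 0 is selected. The sites of a word $z\in\Omega$ define a chain $p_z$ from an origin to its own destination.

A labeling $X\in\Gamma^V$ determines arc lengths $u^X\in\{0,1\}^A$. The nodes $s$ and $s'$ both receive the label of their site. Bypass arcs have length one. For $i=1,2,3$, any other arc entering layer $iL/3$ has length zero exactly when its head label minus its tail label lies in $\Lambda_i$. Each remaining arc has length zero exactly when its two labels agree. A chain of length zero from $s$ to $s'$ would contradict (8). Hence

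$$d_\kappa(u^X)=1\qquad\forall\kappa,\ \forall X. \tag{15}$$

Let $\ell(z,X)\in[1,L]$ denote the length of $p_z$ under $u^X$.

**Proposition 5.** There is an absolute constant $C_1$ with the following property. Let $0<\varepsilon\le1/2$, and let $q$ be the least power of two with $q\ge\max\{q_0,(12/\varepsilon)^6\}$. Then every factorization of the matrix $\ell(z,X)-\varepsilon$ has order at least

$$\varepsilon^{C_1L}\,k\,2^{w+g}/w^3.$$

Proof: We apply Proposition 2 to $M=(\ell-\varepsilon)/L$ with $\tau=3$. Divide the layers $0,\ldots,L-1$ into three consecutive thirds. Let $\mathcal T_z$ consist of the triples of sites of $z$ having one site in each third.

The layers of such a triple cut the cycle of $L$ layers into three positive gaps. Any two of the gaps sum to more than $L/3$, so at least two gaps exceed $L/6\ge w/g$. The triple therefore prescribes at least $2w+g$ positions of the word. Since $\Omega$ has $k2^{Lg-w}$ elements, condition (a) holds with $\nu=k2^{w+g}$.

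If the labels of the sites of $z$ are constant on each third, with values $Y_1,Y_2,Y_3$, put $\Delta_z(X)=q^{-3}\Delta(Y)$. Otherwise put $\Delta_z(X)=0$. The first event has probability $q^{-3(L-3)}$. Conditional on it, $Y$ is uniform and independent of the labels outside $z$, and $\ell(z,X)=c(Y)$.

On this event, and with the labels outside $z$ fixed, a function simple for $z$ is a sum of terms each of which omits one of $Y_1,Y_2,Y_3$. So (b) follows from Proposition 3(ii). By Proposition 3(i),

$$\mathbb E_X[\Delta_zM]\le q^{6-3L}\,\frac{6q^{-1/6}-\varepsilon}{L}\le-\frac{\varepsilon\,q^{6-3L}}{2L}\le-q^{-4L}.$$

Thus (c) holds with $\theta=q^{-4L}$.

Since $\nu\le2^{3w}$, we have $\ln(64\nu/\theta^2)\le10w/\theta$. The bound (3) is therefore at least $\theta^8\nu/(1152(60Lw)^3)$. Finally, $q$ is bounded by a fixed power of $1/\varepsilon$, and $1/\varepsilon\ge2$. This gives the stated form. □

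We can now prove the main result.

**Proposition 6.** There is an absolute constant $C$ with the following property. Let $1\le k\le n\le m\le n^2$ be integers with $n\ge2$, and let $0<\delta\le1/2$. Then there is an acyclic network with at most $n$ nodes, at most $m$ arcs and at most $k$ commodities for which the following hold.

(i) For every $\rho\ge1$, every $\rho$-model of $\mathcal C$ has order at least

$$\frac{m\,\min\{k,m^{1-\delta}\}}{(2\rho)^{C/\delta}\,\log^3m}. \tag{16}$$

(ii) If all demands equal one and $1\le\rho\le1+1/(2k)$, every $\rho$-model of $\mathcal C_D$ has order at least

$$\frac{m\,\min\{k,m^{1-\delta}\}}{2^{C/\delta}\,\log^3m}. \tag{17}$$

Proof: If $\log m<100/\delta$, both bounds are at most one for $C\ge200$, and a single arc will do. Otherwise put

$$n_0=\min\{n,m^{1-\delta}\},\qquad L_0=15/\delta,$$

$$w=\Bigl\lfloor\log\frac{n_0}{2L_0}\Bigr\rfloor,\qquad g=\min\Bigl\{w,\Bigl\lfloor\log\frac m{n_0}\Bigr\rfloor\Bigr\},\qquad k'=\min\{k,2^w\}.$$

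As $n_0\ge\sqrt m$, we have $w\ge1$. Also $\lfloor\log(m/n_0)\rfloor\ge(\delta/2)\log m$. Hence $g\ge1$, $w/g\le2/\delta$ and $L\le L_0$. It follows that $\mathcal N(w,g,k')$ has at most $n$ nodes and at most $m$ arcs. Furthermore, $2^w\ge n_0/(4L_0)$ and $2^g\ge m/(4L_0n_0)$, so that

$$k'2^{w+g}\ge\frac{m\,\min\{k,m^{1-\delta}\}}{(4L_0)^3}. \tag{18}$$

For (i), let $\varepsilon=1/(2\rho)$, and choose $q$ as in Proposition 5. By (2) and (15), $\Pi$ contains the points $(u^X,v)$ with all $v_\kappa=\varepsilon$. If $p_z$ belongs to commodity $\kappa$, the function $\sum_{a\in p_z}u_a-v_\kappa$ is nonnegative on $\Pi$. Its value at such a point is $\ell(z,X)-\varepsilon$.

For (ii), let $\varepsilon=1/2$ and choose $q$ accordingly. We have $h_D(u^X)=k'$ and $\rho(k'-1/2)\le k'$, so $\Pi$ contains $(u^X,k'-1/2)$. Let $x^z$ be the vector of total arc flows when one commodity uses $p_z$ and the others use their bypasses. The function $u^Tx^z-\eta$ is nonnegative on $\Pi$. Its value at that point is again $\ell(z,X)-\varepsilon$.

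In either case, a model of order $t$ gives a factorization of $\ell-\varepsilon$ of order $t+1\le2t$. The bounds follow from Proposition 5 and (18), since $w\le\log m$ and $2(4L_0)^3\le2^{O(1/\delta)}$. □

If $\delta$ and $\rho$ are fixed and $k\le m^{1-\delta}$, both bounds are $\Omega(mk/\log^3m)$. This covers every $k\le n$ as soon as $m\ge n^{1+\delta'}$ for some fixed $\delta'>0$.

For arbitrary $k\le n$ and $2\rho\le m^{1/4}$, we may take $\delta=(\log(2\rho)/\log m)^{1/2}$. Then (16) is at least

$$mk\cdot2^{-O\left(\sqrt{\log m\,\log(2\rho)}\right)},$$

which is $km^{1-o(1)}$ whenever $\rho=m^{o(1)}$. In the same way, (17) gives $mk\cdot2^{-O(\sqrt{\log m})}$.

## 6. Remarks on the Bounds

### 6.1. Approximation does reduce the order

When $m/n$ is large, a power of $\rho$ must appear in the denominator of (16), as the following construction shows.

**Proposition 7.** For every network and every integer $b$ with $1\le b\le\sqrt k$, the cone $\mathcal C$ has a $2b$-model of order at most $k(n+1)+4mk/b$.

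Proof: For each commodity $\kappa$, with O-D pair $(s,s')$, introduce a symmetric matrix $W^\kappa$ indexed by the nodes, subject to

$$W^\kappa\succeq0,\qquad W^\kappa_{ss}=0,\qquad v_\kappa\le W^\kappa_{s's'}.$$

Divide the commodities into $\lceil k/b^2\rceil\le2k/b^2$ groups of size at most $b^2$. For each group $J$ and each arc $a=(i,j)$, require

$$\Bigl(\sum_{\kappa\in J}4\,(W^\kappa_{jj}-W^\kappa_{ij})^2\Bigr)^{1/2}\le u_a. \tag{19}$$

Arrange the numbers $2(W^\kappa_{jj}-W^\kappa_{ij})$ in a $b\times b$ matrix $E$, padded with zeros. By the standard Schur complement argument, (19) holds if and only if some symmetric matrix $U$ satisfies

$$\begin{pmatrix}u_aI&E\\E^T&U\end{pmatrix}\succeq0,\qquad\operatorname{tr}U=u_a.$$

Each condition (19) thus has order $2b$, and the total order is as stated.

In any solution, $u\ge0$. Moreover, $W^\kappa\succeq0$ and (19) imply

$$W^\kappa_{jj}-W^\kappa_{ii}\le2(W^\kappa_{jj}-W^\kappa_{ij})\le u_a.$$

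Summing along a shortest chain gives $v_\kappa\le d_\kappa(u)$.

Conversely, let $u\ge0$ and $v_\kappa\le d_\kappa(u)/(2b)$ for all $\kappa$. Let $\pi_i$ be the smaller of $d_\kappa(u)$ and the distance from $s$ to $i$. Put $W^\kappa_{ij}=\min\{\pi_i,\pi_j\}/(2b)$. This is a positive multiple of the Gram matrix of the indicators of the intervals $[0,\pi_i]$. It has $W^\kappa_{ss}=0$ and $W^\kappa_{s's'}=d_\kappa(u)/(2b)$. Finally,

$$0\le2(W^\kappa_{jj}-W^\kappa_{ij})=\max\{\pi_j-\pi_i,0\}/b\le u_a/b,$$

so (19) holds. □

Taking $b=\lfloor\rho/2\rfloor$ gives a $\rho$-model of order $O(kn+mk/\rho)$ for $2\le\rho\le2\sqrt k$. The saving concerns the order only. The blocks still have at least $mk$ entries in total, and we claim no gain in running time.

### 6.2. Primal formulations

The lower bounds also apply to systems written in terms of flows. Suppose that the projection of a semidefinite system on the total arc flows $x$ has two properties: it contains the flow vector of every assignment of the commodities to chains, and all its points satisfy $u^Tx\ge h_D(u)/\rho$ for every $u\ge0$. Apply Proposition 1 with the points $x^z$ and with affine functions indexed by $X$. This yields the transposes of the matrices used above, up to positive scaling of rows. Hence Proposition 4 holds for such systems with $\rho=1$, and Proposition 6(ii) holds with $\rho\le1+1/(2k)$.

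If $D$ is a variable of the system and the two properties hold for every $D\ge0$, then Proposition 6(i) holds as well. Here one uses the points which send a single unit along $p_z$, and the functions $(u^X)^Tx-\varepsilon\sum_\kappa D_\kappa$.

### 6.3. Pattern matrices

Proposition 2 also sharpens the theorem from which its method is taken. Let $f:\{0,1\}^L\to[0,\infty)$ be nonconstant. Let $\tau$ be the least integer such that $f$ is a sum of squares of polynomials of degree at most $\tau$ on $\{0,1\}^L$. The pattern matrix $M_n^f$ has entries $f(X_z)$, where $z$ runs over the $L$-element subsets of $\{1,\ldots,n\}$, and $X_z$ is the restriction of $X\in\{0,1\}^n$ to $z$. It is shown in [9] that the least order of a factorization lies between $\Omega((n/\log n)^{(\tau-1)/2})$ and $O(n^\tau)$. The upper exponent is the correct one.

**Proposition 8.** For fixed $f$, every factorization of $M_n^f$ has order $\Omega((n/\log n)^\tau)$.

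Proof: The sums of squares of polynomials of degree less than $\tau$ form a closed convex cone of functions on $\{0,1\}^L$, and $f$ lies outside it. By separation, there is a function $\Delta$ with $\mathbb E[\Delta f]<0$ and with $\mathbb E[\Delta\psi^2]\ge0$ for all $\psi$ of degree less than $\tau$. Scale $f$ and $\Delta$ so that both are bounded by one in absolute value. Now apply Proposition 2 with $\Delta_z=\Delta(X_z)$, with $\mathcal T_z$ the family of all $\tau$-element subsets of $z$, and with $\nu=\binom n\tau/\binom L\tau$. □

## 7. Conclusion

Among exact semidefinite reformulations of the dual problem which do not depend on the arc costs, node potentials have nearly the smallest possible order. This holds on the complete network for every positive trip table, and in the worst case at every density when $k\le n$. In this sense the compactness of the dual problem in [6] depends on its nonsmoothness.

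Several questions remain. For a single trip table, Proposition 6 allows a relative error of only $1/(2k)$, and we have not proved the corresponding semidefinite bound for a constant relative error. Propositions 6 and 7 do not determine the exact power of $\rho$. Finally, our networks are far from planar, so the bounds do not apply to planar road networks.
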